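# Maximizing the Margin of Two-Layer ReLU Networks Exponentially Fast via SGD with Cyclic Norm Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Norm rescaling is known to make margin maximization exponentially fast for linear classifiers, provided that gradients are exact, the support vectors span the data, and the radii are computed from the solution. We prove an exponential rate for nonlinear networks, without any of these three conditions. Consider a two-layer ReLU or leaky ReLU network of any width with fixed output weights. Train it by mini-batch SGD on the hinge loss, and rescale its norm once per epoch according to a predetermined cyclic schedule. For almost every dataset, separable or not, and for every initialization, batch size and sample order, the checkpoints converge *exponentially fast* once the peak step size is small enough. The limit is a critical point of the soft-margin objective. If training starts from a separating network with a large enough loss weight, it is a KKT point of the max-margin problem. The proof gives an error bound for all slowly varying schedules: the error is at most a multiple of the *current* step size, plus a term exponentially small in the *sum* of the step sizes. We show that both terms are necessary and that the exceptional null set of datasets cannot be removed.

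## 1 Introduction

A classifier trained by a gradient method keeps changing long after it fits the data. On separable data, linear models approach the max-margin direction (Soudry et al., 2018), and homogeneous networks approach KKT points of the max-margin problem (Lyu & Li, 2020; Ji & Telgarsky, 2020). These limits underlie much of the theory of generalization, so it matters whether training can reach them.

For linear models, the margin error is $O(1/\log t)$ for gradient descent (GD), $O(1/t)$ for normalized gradient descent (NGD; Ji & Telgarsky, 2021), and $\tilde O(1/t^2)$ with momentum (Ji et al., 2021). Wang, Min and Wu (2024) obtained $e^{-\Omega(t)}$ with Progressive Rescaling Gradient Descent (PRGD), which alternates NGD steps with a geometric inflation of the norm. Their theorem needs a linear model, full gradients, spanning support vectors, and radii defined through the unknown solution. Their experiments also show gains with ReLU networks, mini-batches and non-separable data, for which they give no theory. Smorodinsky et al. (2026) proved a logarithmic rate for GD on a two-neuron ReLU network with fixed output weights, and cautioned that accelerations such as PRGD may overshoot or kill neurons. This raises the question: *can noisy gradient steps and norm rescaling maximize the margin of a nonlinear network exponentially fast?*

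**Our Contributions.** The answer is yes for two-layer networks with fixed output weights.

- We identify the obstacle. Inflating the norm removes the error *across* the kinks of the objective, but freezes the error *along* them. The latter decays while the norm is held steady, and shuffling noise has exactly no effect on it. This suggests cycling the norm.
- We prove that the resulting algorithm, Cyclic Rescaling SGD (CRSGD), converges globally at an exponential rate for almost every dataset (Theorem 6.1). The limit may lie on ReLU kinks and may contain dead neurons. No over-parameterization, convexity or sharpness is assumed. The linear case gives an exponential rate for plain primal SGD on support vector machines.
- For leaky ReLU networks, we extend the result to the exponential loss and to sampling with replacement. We also treat arbitrary piecewise affine losses (Theorem 6.2).
- We show that our error bound has the right form (Proposition 4.2), and give a dataset on which every schedule is polynomially slow (Theorem 6.3).

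As in the theorem for PRGD, the constants depend on the dataset.

**Table 1.** Margin errors after $t$ steps. Our rates hold at checkpoints for almost every dataset, and are measured against the limit point.

| Algorithm | Model | Gradients | Error |
|---|---|---|---|
| GD; NGD; momentum | linear | full | $O(1/\log t)$; $O(1/t)$; $\tilde O(1/t^2)$ |
| PRGD | linear, spanning support vectors | full | $e^{-\Omega(t)}$ |
| **CRSGD** (Thm 6.1) | two-layer ReLU or leaky ReLU | any batches, any order | $e^{-\Omega(t)}$ |
| **Rescaled NGD** (Thm 6.2a) | two-layer leaky ReLU | full, exponential loss | $e^{-\Omega(t)}$ |
| **CRSGD** (Thm 6.2b) | two-layer leaky ReLU | one i.i.d. sample | $e^{-\Omega(t/\log t)}$ |

## 2 Related Work

**Margin Maximization.** For networks, KKT points need not be local optima (Vardi et al., 2022), and convergence to a KKT point is the usual meaning of margin maximization. We adopt it here. We know of no earlier exponential rate for a nonlinear network on general data. For linear SVMs, our update is a variant of Pegasos (Shalev-Shwartz et al., 2007), whose standard guarantee is $\tilde O(1/t)$. Exponential rates are known for dual methods (Wang & Lin, 2014; Apidopoulos et al., 2022), which use convexity and keep one variable per sample.

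**Subgradient Methods.** Geometrically decaying steps converge exponentially on *sharp* problems (Goffin, 1977; Yang & Lin, 2018; Davis et al., 2019). Our objectives are in general neither sharp nor weakly convex. Splitting the error along and across an active manifold is a classical idea (Lewis, 2002; Davis et al., 2021). Davis and Jiang (2022) use it to get a local, nearly linear rate for a method that aggregates subgradients and searches over step sizes. For the plain method on semialgebraic functions, Lai and Song (2025) prove convergence with steps $1/k$, and Chzhen and Schechtman (2026) prove polynomial rates. Our Lemmas B.3 and C.2 adapt the limiting arguments of Davis et al. (2020), Bolte and Pauwels (2021), and Josz and Lai (2024). The generic linear perturbation in Theorem 6.2(c) follows Drusvyatskiy et al. (2016).

**Learning Rate Schedules.** In normalized coordinates, our cycles are warmup–stable–decay schedules (Hu et al., 2024). Wen et al. (2024) explain these by progress along an assumed smooth valley, followed by the removal of oscillations across it. Here the valley is polyhedral, and we derive its properties from the network.

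## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\hat w=w/\|w\|$, $[n]=\{1,\dots,n\}$ and $(z)_+=\max\{z,0\}$. The closed ball is $\mathbb B(w,r)$, and $\bar S$ is the closure of $S$.

**Problem Setup.** Fix labels $y_1,\dots,y_n\in\{\pm1\}$, nonzero output weights $a_1,\dots,a_m$, a slope $\kappa\in[0,1]$ and a loss weight $C>0$. "Almost every dataset" refers to Lebesgue measure on the inputs $x_1,\dots,x_n\in\mathbb R^d$. For $w=(w_1,\dots,w_m)\in\mathbb R^{md}$, let

$$q_i(w)=y_i\sum_{j=1}^m a_j\,\sigma(\langle w_j,x_i\rangle),\qquad \sigma(z)=\max\{z,\kappa z\},\qquad \gamma(w)=\min_i q_i(\hat w).$$

ReLU is the case $\kappa=0$, and the linear model is $\kappa=m=a_1=1$. Gradients $\nabla q_i$ use the convention $\sigma'(0)=\kappa$. The Clarke subdifferential is

$$\partial q_i(w)=\{(y_ia_js_jx_i)_{j\in[m]}:\ s_j\in\partial\sigma(\langle w_j,x_i\rangle)\}.$$

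Each of its elements $\xi$ satisfies $\langle\xi,w\rangle=q_i(w)$.

A **KKT point** of the problem $\min\{\frac12\|w\|^2: q_i(w)\ge1\ \forall i\}$ is a feasible $w$ with $w\in\sum_i\lambda_i\partial q_i(w)$, where $\lambda_i\ge0$ and $\lambda_i(q_i(w)-1)=0$.

We use two objectives of the form $F=\frac12\|w\|^2+f$, each with a set $D(w)$ of generalized gradients of $f$. A point is **critical** if $-w\in D(w)$.

- **Soft margin, $F_H$.** Here $f=C\sum_i(1-q_i)_+$ and $D=\sum_iD_i$. The set $D_i(w)$ consists of the vectors $-\lambda_i\xi$ with $\xi\in\partial q_i(w)$, where $\lambda_i=C$, $\lambda_i\in[0,C]$ or $\lambda_i=0$ according as $q_i(w)<1$, $=1$ or $>1$.
- **Hard margin, $F_M$.** Here $f=-\min_iq_i$ and $D(w)=-\operatorname{conv}\bigcup_{i\in\arg\min q(w)}\partial q_i(w)$.

Their critical points are related to KKT points as follows.

**(K1)** *A critical point with $F_H(w)<C/2$ is a KKT point.* Indeed, all $q_i(w)>1/2$, and $\|w\|^2=\sum_i\lambda_iq_i(w)$. If some $q_l(w)<1$, then $F_H(w)\ge Cq_l/2+C(1-q_l)>C/2$.

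**(K2)** *If $w\neq0$ is critical for $F_M$, then $w/\|w\|^2$ is a KKT point.* This holds because $\|w\|^2=\min_iq_i(w)$.

## 4 Motivations and the Algorithm

**Dataset 1.** Take the linear model, all labels $+1$, $C=1$, $c\in\{1,2\}$, and

$$x_1=(1,1,0),\quad x_2=(1,-2,0),\quad x_3=(c,2,1),\quad x_4=(c,-3,1).$$

The point $w^\star=(1,0,0)=\frac23x_1+\frac13x_2$ is the max-margin solution and minimizes $F_H$. In this section $c=2$, so the support vectors $x_1,x_2$ do not span the data.

*Two Kinds of Error.* Suppose that in each epoch we shrink $w$ by the factor $1-\alpha$, and then add $\alpha x_i$ for each sample found with margin below $1$. Near $w^\star$, only $x_1$ and $x_2$ are added. The first two coordinates oscillate at scale $\alpha$. The third is multiplied by exactly $1-\alpha$, whatever the oscillation does. So we should hold $\alpha$ constant until the third coordinate is tiny, and then decrease it geometrically to remove the oscillation.

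> **Algorithm 1: Cyclic Rescaling SGD (CRSGD)**
>
> **Input:** $w(0)$ and step sizes $\alpha_k$. For each epoch $k=0,1,2,\dots$:
>
> 1. *Rescaling step.* Set $u\leftarrow(1-\alpha_k)w(k)$.
> 2. *SGD steps.* Split $[n]$ into batches in any way. For each batch $\mathcal B$ in turn, set
> $$u\leftarrow u+\alpha_kC\sum_{i\in\mathcal B:\ q_i(u)<1}\nabla q_i(u).$$
> 3. Set $w(k+1)=u$.

A sample is *triggered* when it appears in the sum in step 2.

**Definition 4.1.** Let $t_k=\sum_{k'<k}\alpha_{k'}$. A schedule is **$\theta$-slow** if $0<\alpha_k\le\theta$ and $|\log(\alpha_{k+1}/\alpha_k)|\le\theta$ for all $k$, and $t_k\to\infty$.

Our main example is the cyclic schedule with *checkpoints* $T=2^s$:

$$\alpha_k=\theta\exp\Big(-\max_{s\ge0}\ \theta\,\big(2^{s-2}-|k-2^s|\big)_+\Big).\tag{1}$$

It decays geometrically into each checkpoint, warms up geometrically afterwards, and equals $\theta$ otherwise. In the variable $u/\alpha_k$, the algorithm takes steps of a fixed size at a norm proportional to $1/\alpha_k$. The decay phase is therefore the progressive rescaling of PRGD, and the other two phases bring the norm back down and hold it there.

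**Proposition 4.2.** *Consider Dataset 1 with $c=2$ and $w(0)=(0,0,1)$.*

- **(Progressive rescaling.)** *Interleave NGD steps of fixed size on the exponential loss with arbitrary positive rescalings. If the norms $R_t$ at which the steps are taken satisfy $\sum_t1/R_t<\infty$, the direction does not converge to $w^\star$.*
- **(Algorithm 1.)** *For any $\alpha_k\in(0,1/2]$, the errors $\epsilon_k=\|w(k)-w^\star\|$ satisfy*
$$\epsilon_k\ge e^{-2t_k},\qquad \epsilon_k+\epsilon_{k+1}\ge\alpha_k,\qquad \sum_k\epsilon_k=\infty.$$

The proof is in Appendix A. Geometric radii alone therefore fail. For Algorithm 1, the best possible outcome is an exponential rate along a subsequence of epochs.

## 5 Centripetal Velocity Analysis

Wang, Min and Wu base their proof on a lower bound for the velocity towards the max-margin ray. We replace the ray by a polyhedral cell. Since a single SGD step can point the wrong way, we also average the velocity over several epochs.

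**Definition 5.1 (Polyhedral system).** This consists of a continuous $f:\mathbb R^p\to\mathbb R$, a finite partition of $\mathbb R^p$ into relatively open convex polyhedra called *cells*, and nonempty compact convex sets $D(S)$, such that:

- **(P1)** the closure of each cell is a union of cells;
- **(P2)** $D(S)\subset D(S')$ whenever $S'\subset\bar S$;
- **(P3)** $f(w')-f(w)=\langle g,w'-w\rangle$ for all $w,w'\in\bar S$ and $g\in D(S)$.

We put $D(w)=D(S)$ for $w\in S$, and define $F$ and critical points as in Section 3.

For $F_H$, the cells are given by the signs of all $\langle w_j,x_i\rangle$ and all $q_i-1$. For $F_M$, they are given by the signs of all $\langle w_j,x_i\rangle$ and the set $\arg\min_iq_i$. Once the activation signs are fixed, each $q_i$ is linear, and taking closures only turns strict inequalities into weak ones. This gives (P1)–(P3). Each hinge term, with its set $D_i$, also satisfies (P2) and (P3).

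By (P3), a critical point minimizes the strictly convex restriction of $F$ to its cell. Hence there are finitely many critical points.

**Definition 5.2 (Flat cell).** A cell $S$ is **flat** at a critical point $w^\star$ if $w^\star\in\bar S\setminus S$ and $-w^\star\in D(S)$. The point is **regular** if no cell is flat at it.

**Definition 5.3 (Run).** Fix a constant $B$. A **$\theta$-run** is a sequence in $\mathbb B(0,B)$ with a $\theta$-slow schedule such that

$$w(k+1)=w(k)-\alpha_k\big(w(k)+g(k)+e(k)\big),$$

where $g(k)\in D(v(k))$ for some $v(k)\in\mathbb B(w(k),B\alpha_k)$, and $\|e(k)\|\le\theta$.

Algorithm 1 produces runs with $e\equiv0$ (Lemma B.2).

In a flat cell, the gradient need not push the iterate towards the cell of $w^\star$. The next theorem shows that, generically, this happens for only one reason. Given a critical point $w^\star$ of $F_H$, let $A=\{l:q_l(w^\star)\le1\}$. For ReLU, call neuron $j$ **dead** at $w$ if $\langle w_j,x_l\rangle\le0$ for all $l\in A$.

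**Theorem 5.4 (Generic data).** *For almost every dataset, any $d$ or fewer inputs are linearly independent, and the following hold.*

1. *If $\kappa>0$, all critical points of $F_H$ and all nonzero critical points of $F_M$ are regular.*
2. *Let $\kappa=0$, and let $w^\star$ be critical for $F_H$. In every representation of $-w^\star$ as an element of $\sum_iD_i(w^\star)$, the multipliers $\lambda_l$ with $l\in A$ are positive. For every cell $S$ flat at $w^\star$, some neuron $j$ has $w_j^\star=0$, is dead on $S$, and has $\langle w_j,x_i\rangle\ne0$ on $S$ for some $i$.*

Let $S^\star$ be the cell of $w^\star$. Let $\mathcal P$ and $\mathcal P_\perp$ be the orthogonal projections onto its direction space and onto the complement. Define

$$\delta(w)=\|\mathcal P_\perp(w-w^\star)\|,\qquad h(w)=f(w)-f(w^\star)+\langle w^\star,w-w^\star\rangle .$$

The function $h$ vanishes on $S^\star$, and its rate of decrease serves as our centripetal velocity. At a saddle, $h$ takes both signs.

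**Theorem 5.5 (Centripetal velocity).** *Let $w^\star$ be a regular critical point. There are $\nu,r,R,\theta>0$ and an integer $N$ with the following property. Whenever a $\theta$-run has $w(k),\dots,w(k+N)\in\mathbb B(w^\star,r)$,*

$$\delta(w(k))\ge R\alpha_k\quad\Longrightarrow\quad h(w(k+N))\le h(w(k))-\nu\alpha_k.\tag{2}$$

*For ReLU and data as in Theorem 5.4, the same holds for Algorithm 1 at every critical point, provided that the same neurons are dead at $w(k),\dots,w(k+N)$ and these neurons equal zero.*

Both theorems are proved in Appendix B. The ReLU case uses a perceptron-type argument. A neuron that lingers near the dead region keeps being updated by linearly independent inputs, and such updates cannot cancel.

## 6 Convergence Analysis

### 6.1 Exponentially Fast Margin Maximization of CRSGD

We say that a sequence satisfies the **tracking bound** with constant $K$ and level $F_0$ if the following holds. The epochs split into at most $K$ consecutive intervals $[k_i,k_{i+1})$, the last one infinite. Each interval has a critical point $w^\star_{(i)}$ with $F(w^\star_{(i)})\le F_0$ such that

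$$\|w(k)-w^\star_{(i)}\|\ \le\ K\alpha_k+e^{-(t_k-t_{k_i})}\qquad\text{whenever}\quad t_{k_i}+K\le t_k\le t_{k_{i+1}}-K.\tag{3}$$

Several intervals are allowed because a trajectory may stay near a saddle before moving on.

**Theorem 6.1 (CRSGD, Main Result).** *Let the width $m$ and the slope $\kappa\in[0,1]$ be arbitrary. For almost every dataset and every $F_0$, there are $\theta_0,K>0$ such that the following hold for Algorithm 1, for every $w(0)$ with $F_H(w(0))\le F_0$ and every choice of batches.*

1. *Every $\theta_0$-slow schedule gives the tracking bound.*
2. *Use schedule (1) with $\theta\le\theta_0$. There is a critical point $w^\star$ of $F_H$ such that, at all sufficiently large checkpoints $T$,*
$$\|w(T)-w^\star\|\le2e^{-\theta T/8}.$$
*Moreover, $w(T)$ is this close to some critical point at all but $O(K+\log(1/\theta))$ checkpoints.*
3. *If also $F_0<C/2$, then $w^\star$ is a KKT point of the max-margin problem, and along the checkpoints*
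$$\|\hat w(T)-\hat w^\star\|=e^{-\Omega(T)},\qquad |\gamma(w^\star)-\gamma(w(T))|=e^{-\Omega(T)}.$$

By part 2, some checkpoint is $\epsilon$-close to a critical point within $O(\log(1/\epsilon))$ epochs, uniformly over these initializations and over all sample orders.

Part 3 applies to any network that separates the data: scale it so that $\min_iq_i=1$, and take an integer $C>\|w(0)\|^2$. For the linear model, the only critical point is the SVM solution, so the limit is the global optimum from every initialization.

The proof is in Appendix C and has three steps.

- Away from critical points, $F$ decreases on average. Leaving the neighborhood of a critical point costs a fixed amount of $F$, so this happens a bounded number of times.
- Near $w^\star$, (2) forces $\delta(w(k))=O(\alpha_k)$ unless the iterate has just arrived or is escaping. The slow warm-up ensures that an escape, once begun, is not undone by larger steps.
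- All elements of $D(w^\star)$ have the same component along $S^\star$. So $\mathcal P(w(k)-w^\star)$ contracts by exactly $1-\alpha_k$ per epoch.

**Remark.** Only $\theta$ needs tuning, and even this can be avoided. Put $\theta_k=1/\log(k+8)$. In (1), replace the prefactor by $\theta_k$, and use $\theta_{2^s}$ in the $s$-th term of the maximum. The iterates stay bounded, and a tail of this schedule is $\theta_0$-slow. By (3), this single schedule reaches a critical point at rate $e^{-\Omega(T/\log T)}$ for almost every dataset.

### 6.2 Other Losses, Sampling Schemes and Models

**Theorem 6.2.** *In each setting below, there are $\theta_0,K>0$ such that the tracking bound holds for all $\theta$-slow schedules with $\theta\le\theta_0$ and all initializations with $F(w(0))\le F_0$. Hence the conclusion of Theorem 6.1(2) holds too.*

**(a) Exponential loss.** *Take $\kappa>0$, almost every dataset, $F=F_M$ and $F_0<0$. With $\mathcal L=\frac1n\sum_ie^{-q_i}$ and $\beta_k=(k+1/\theta)/\alpha_k$, iterate*

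$$w(k+1)=(1-\alpha_k)w(k)-\alpha_k\frac{\nabla\mathcal L(\beta_kw(k))}{\mathcal L(\beta_kw(k))}.$$

**(b) Sampling with replacement.** *Take $\kappa>0$, almost every dataset, $F=F_H$ and $F_0<C/2$. Replace step 2 of Algorithm 1 by $b_k$ steps on independent uniform samples, with $\alpha_k$ replaced by $\alpha_kn/b_k$ in these steps. Here*

$$b_k=\big\lceil(Gn/\theta)^2\log(2n(k+2)/\zeta)\big\rceil,\qquad G=1+C\|a\|\textstyle\sum_i\|x_i\|,\qquad\zeta\in(0,1).$$

*The conclusion holds with probability at least $1-\zeta$.*

**(c) Arbitrary piecewise affine losses.** *Take any continuous piecewise affine $f_1,\dots,f_n$ on $\mathbb R^p$, almost every $b\in\mathbb R^p$, and $F=\frac12\|w-b\|^2+\sum_if_i$. In Algorithm 1, rescale about $b$ and step along arbitrary negative Clarke subgradients of the $f_i$. Critical points are the solutions of $b-w\in\sum_i\partial f_i(w)$.*

In (a), the weights $\beta_kw(k)$ evolve by NGD steps and rescalings, as in PRGD. Any separating $w$ gives an admissible start $\gamma(w)\hat w$, and the limit is a KKT direction by (K2). In (b), checkpoint $T$ costs $t=O(T\log T)$ samples, which gives the rate in Table 1. Part (c) covers the training of any one layer of a deep ReLU network, with biases and on every dataset, under a hinge or absolute loss with weight decay towards a random point.

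### 6.3 Inefficiency on Degenerate Data

**Theorem 6.3.** *Consider Dataset 1 with $c=1$. Run Algorithm 1 with full batches from $w(0)=0$. For all step sizes $\alpha_k\in(0,1)$, even ones chosen with knowledge of the data, and all $k\ge1$,*

$$\|\hat w(k)-w^\star\|\ge\frac1{25k}.$$

Here $x_3$ and $x_4$ lie on the margin but have zero multipliers. So "almost every" cannot be replaced by "every" in Theorem 6.1, even for linear models.

## 7 Concluding Remark

Exponentially fast margin maximization does not require a linear model or exact gradients. It holds generically when the loss is piecewise affine in the trained parameters and the norm is cycled. Two limitations remain. Our constants come partly from compactness, and we claim no polynomial bound on them. Also, when several layers are trained together the cells are curved, so the two kinds of error interact and our proof does not apply.

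---

# Appendix

## A Proofs in Section 4

**Proof of Proposition 4.2.** Every $x_i$ has a nonnegative third coordinate and norm at most $4$. An NGD step of size $\eta$ adds $\eta$ times a convex combination of the $x_i$. It does not decrease the third coordinate, and it multiplies the norm by at most $1+4\eta/R_t$. So the third coordinate of $\hat w$ is always at least $\prod_t(1+4\eta/R_t)^{-1}>0$.

For Algorithm 1, the third coordinate of $w(k)$ is at least $\prod_{k'<k}(1-\alpha_{k'})\ge e^{-2t_k}$. Next,

$$w(k+1)-w^\star=(1-\alpha_k)(w(k)-w^\star)+\alpha_k(z-w^\star),$$

where $z$ is the sum of a subset of the inputs. Such a sum is an integer vector different from $w^\star$, so $\epsilon_k+\epsilon_{k+1}\ge\alpha_k$. If $\sum_k\epsilon_k$ were finite, then $t_k$ would be bounded, and so $\epsilon_k$ would be bounded away from zero, a contradiction. ∎

## B Proofs in Section 5

### B.1 Useful Lemmas

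Let $G\ge1$ bound the norms of all elements of all $D(S)$. For $F_H$, use the value in Theorem 6.2(b). Assume $B\ge G$ and $\theta\le1/4$, and put $L=B+G+1$. The ball $\mathbb B(0,B)$ contains all critical points. On it, $F$ and $h$ are $L$-Lipschitz, and every run has $\|w(k+1)-w(k)\|\le L\alpha_k$.

Since there are finitely many cells, each point $w$ has a neighborhood that meets only cells whose closures contain $w$. By (P1) and (P2),

$$D(w')\subset D(w)\quad\text{for all $w'$ near $w$}.\tag{4}$$

We use Hoffman's (1952) bound: for each matrix $Q$ there is a constant $H_Q$ such that $\operatorname{dist}(w,\{v:Qv\le b\})\le H_Q\|(Qw-b)_+\|_\infty$ whenever this set is nonempty.

**Lemma B.1.** *There is $H\ge1$, and for each bounded set $X$ there is $\rho_0>0$, such that the following holds. For $w\in X$ and $\rho\le\rho_0$, some $v\in\mathbb B(w,H\rho)$ lies in the closure of every cell that meets $\mathbb B(w,\rho)$.*

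*Proof.* There are finitely many families of cells. If the closures in a family have no common point, then $\max_S\operatorname{dist}(w,\bar S)$ has a positive minimum on $\bar X$. Take $\rho_0$ below all these minima. For the other families, Hoffman's bound gives $\operatorname{dist}(w,\bigcap\bar S)\le H\max_S\operatorname{dist}(w,\bar S)$. ∎

**Lemma B.2.** *Let $B_0\ge\max\{\|w(0)\|,G\}$ and $B=2HB_0$. For small $\theta$, Algorithm 1 with a $\theta$-slow schedule is a $\theta$-run with $e\equiv0$.*

*Proof.* We have $w(k+1)=(1-\alpha_k)w(k)-\alpha_k\sum_ig_i$, where $g_i\in D_i(u_i)$ and $u_i$ is the point at which sample $i$ is processed. By induction, $\|w(k)\|\le B_0$ and $\|u_i-w(k)\|\le2B_0\alpha_k$. Lemma B.1 gives $v(k)\in\mathbb B(w(k),B\alpha_k)$ with $D_i(u_i)\subset D_i(v(k))$ for all $i$. ∎

A **window** consists of $N\ge2$ consecutive steps starting at some $k$. Its duration is $\tau=t_{k+N}-t_k$, and its displacement is $\Delta=w(k+N)-w(k)$. We always take $\theta\le N^{-2}$, so step sizes within a window differ by a factor less than $2$.

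All the points $w(k')$ and $v(k')$ of the window, and all intermediate points of Algorithm 1, lie in $\mathbb B(w(k),(L+B)\tau)$. When $N\theta$ is small, Lemma B.1 applied to this ball gives a **base point** $v$ with $\|v-w(k)\|\le H'\tau$, where $H'=H(L+B)$. Averaging the updates with weights $\alpha_{k'}/\tau$ gives

$$-\Delta/\tau=\bar w+\bar g+\bar e,\qquad \bar g\in D(v),\quad\|\bar e\|\le\theta,\tag{5}$$

where $\bar w$ is a convex combination of the iterates in the window.

**Lemma B.3.** *For each $\varepsilon>0$ there is $N(\varepsilon)\ge2$ such that, if $N\ge N(\varepsilon)$ and $\theta\le N^{-2}$, every window of every $\theta$-run satisfies*

$$F(w(k+N))-F(w(k))\le-\|\Delta\|^2/\tau+\varepsilon\tau .$$

*Proof.* Suppose that this fails along a sequence of windows with $N\to\infty$. Then $\tau$, $\theta$ and $\max\alpha_{k'}/\tau$ tend to zero. Pass to a subsequence on which $w(k)\to w_\infty$ and all base points $v$ lie in one cell $S_0$.

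*Step I: magnify the window.* Fix $v_0\in S_0$ and a small constant $\rho>0$, and put $\Phi(w)=v_0+\rho(w-v)/\tau$. We claim that $\Phi$ preserves the cell $S$ of each $w\in\mathbb B(w(k),(L+B)\tau)$.

Indeed, $S_0\subset\bar S$. Describe $S$ inside its affine hull by strict inequalities $\ell>0$. Since $S_0$ is relatively open, each such affine function $\ell$ is either zero on $S_0$ or positive on $S_0$. In the first case, $\ell(\Phi(w))=\rho\,\ell(w)/\tau>0$. In the second, $\ell(\Phi(w))>0$ for small $\rho$, because $(w-v)/\tau$ is uniformly bounded. This proves the claim. By (P3),

$$f(\Phi(w))-f(v_0)=\rho\,(f(w)-f(v))/\tau.\tag{6}$$

*Step II: take a limit.* Interpolate the points $\Phi(w(k'))$ linearly, giving step $k'$ the duration $\alpha_{k'}/\tau$. These curves on $[0,1]$ are bounded and $\rho L$-Lipschitz, so a subsequence converges uniformly to a curve $\xi$. By Step I, their velocities are $-\rho(w_\infty+g+o(1))$, where $g$ belongs to $D$ at a point within $o(1)$ of the curve. By (4), the difference quotients of $\xi$ at $s$ over short intervals lie in the compact convex set $-\rho(w_\infty+D(\xi(s)))$. Hence, almost everywhere,

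$$\dot\xi(s)=-\rho\,(w_\infty+g_s),\qquad g_s\in D(\xi(s)).$$

*Step III: apply the chain rule.* All but countably many $s$ are limits of other times at which $\xi$ is in the same cell as $\xi(s)$. So (P3) gives $(f\circ\xi)'=\langle g_s,\dot\xi\rangle$ almost everywhere. Integrating and using Jensen's inequality,

$$\frac1\rho\Big[f(\xi)+\langle w_\infty,\xi\rangle\Big]_0^1=-\frac1{\rho^2}\int_0^1\|\dot\xi\|^2\,ds\le-\frac{\|\xi(1)-\xi(0)\|^2}{\rho^2}.$$

By (6), the left side is the limit of $(F(w(k+N))-F(w(k)))/\tau$. The right side is the limit of $-\|\Delta/\tau\|^2$. This contradicts the choice of the windows. ∎

### B.2 Proof of Theorem 5.4

*Step I: general position.* Let $\Pi_Z$ be the orthogonal projection onto $\{x_i:i\in Z\}^\perp$. Almost every dataset satisfies

$$\langle x_i,\Pi_Zx_l\rangle\ne0\qquad\text{whenever }|Z|\le d-1\text{ and }i,l\notin Z.\tag{7}$$

Indeed, the left side is a rational function that is not identically zero: take coordinate vectors for $Z$, and another coordinate vector for both $x_i$ and $x_l$. The case $i=l$ gives the asserted linear independence.

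Condition (7) does not depend on the lengths of the inputs. The set of datasets violating the theorem is semialgebraic, hence measurable. By Fubini's theorem, it suffices to fix inputs satisfying (7) and treat the dataset $(\rho_ix_i)_i$ for almost every $\rho\in(0,\infty)^n$. Below, $q_i$ refers to the unscaled inputs, so the actual margins are $\rho_iq_i$.

*Step II: equations for one pattern.* Fix a realizable pattern of activation signs and a partition $[n]=V\cup M\cup O$, standing for $\rho_iq_i<1$, $=1$ and $>1$. There are finitely many choices. Let $Z_j$ be the set of inputs with sign zero at neuron $j$. Either $Z_j=[n]$ or $|Z_j|\le d-1$. Put $s_{ij}=1$ if the sign is positive and $s_{ij}=\kappa$ otherwise, and define

$$E=\{w:\langle w_j,x_i\rangle=0\ \ \forall j,\ \forall i\in Z_j\},\qquad \phi_i=(y_ia_js_{ij}\Pi_{Z_j}x_i)_{j\in[m]}\in E.$$

These do not depend on $\rho$. On the closure of the corresponding cell $S$, we have $q_i=\langle\phi_i,\cdot\rangle$. On $S$, every element of $\partial q_i$ projects onto $E$ as $\phi_i$.

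Suppose that $w^\star\in\bar S$ and $-w^\star\in D(S)$. With $\omega_l=\lambda_l\rho_l$, projection onto $E$ gives

$$w^\star=\sum_{l\in V\cup M}\omega_l\phi_l,\qquad \omega_l=C\rho_l\ \ (l\in V),\qquad\langle\phi_i,w^\star\rangle=1/\rho_i\ \ (i\in M).\tag{8}$$

Here $V\cup M\neq\emptyset$, since otherwise $w^\star=0$ would have all margins at least $1$.

If the $\phi_i$ with $i\in M$ are linearly dependent, (8) is solvable only for a null set of $\rho$, which we discard. Otherwise, (8) determines $\omega$ as an invertible linear function of $((\rho_l)_{l\in V},(1/\rho_i)_{i\in M})$. Any nonzero linear form in $\omega$ then vanishes only on a null set of $\rho$. After discarding finitely many null sets, we have:

- **(a)** $\omega_l\ne0$ for all $l\in V\cup M$.
- **(b)** $\rho_i\langle\phi_i,w^\star\rangle\ne1$ for all $i\notin M$. Indeed, as a function of $\rho_i$ alone, the left side is a polynomial with no constant term.
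- **(c)** For $i\notin Z_j$, the form
$$\langle w_j^\star,x_i\rangle=a_j\sum_{l\in V\cup M}\omega_l\,y_ls_{lj}\langle x_i,\Pi_{Z_j}x_l\rangle$$
vanishes only if all its coefficients vanish.

*Step III: flat cells of $F_H$.* Applied to the cell of $w^\star$, (a) shows that the multipliers are positive. Now let $S$ be flat. By (b), $V\cup M=A$, and $w^\star\notin S$ forces $\langle w^\star_j,x_i\rangle=0$ for some $j$ and some $i\notin Z_j$. By (c) and (7), each $l\in A$ has $l\in Z_j$ or $s_{lj}=0$. Then (8) gives $w_j^\star=0$. For $\kappa=0$, this is part 2.

For $\kappa>0$, we get $A\subset Z_j$, so the inputs in $A$ are linearly independent. But the $j$-th block of $-w^\star\in D(S)$ reads $0=\sum_{l\in A}\omega_ly_ls_l'x_l$ with all $s_l'\ge\kappa$. This contradicts (a), so no cell is flat.

*Step IV: the objective $F_M$.* Let $\kappa>0$, and let $S$ be a cell of $F_M$ with minimizing set $M$. Suppose that $0\ne w^\star\in\bar S$ and $-w^\star\in D(S)$. By (K2), $w^\star/\|w^\star\|^2$ solves (8) with $V=\emptyset$. By (b), its minimizing set is exactly $M$. By the argument of Step III, its activation signs are those of $S$. Since $S$ is a cone, $w^\star\in S$. So $S$ is not flat. ∎

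### B.3 Proof of Theorem 5.5

Take $r\le1/2$ so small that every cell meeting $\mathbb B(w^\star,2r)$ has $w^\star$ in its closure, and $S^\star$ agrees with its affine hull in this ball. We choose $\theta$ last, small enough that the base point and all points of the window lie in this ball.

We have $h=F-F(w^\star)-\frac12\|\cdot-w^\star\|^2$. So for a window in $\mathbb B(w^\star,r)$ of length at least $N(\varepsilon)$, Lemma B.3 gives

$$h(w(k+N))-h(w(k))\le\big(-\|\Delta/\tau\|^2+\varepsilon+rL\big)\tau.\tag{9}$$

Let $\mu\in(0,1]$ be a lower bound for $\operatorname{dist}(-w^\star,D(S))$ over the non-flat cells with $w^\star\in\bar S\setminus S$. Require

$$N\ge N_0:=N(\mu^2/48),\qquad rL\le\mu^2/48,\qquad\theta\le\mu/4,\qquad R=3H'N.$$

Assume $\delta(w(k))\ge R\alpha_k$. Since $\tau\le2N\alpha_k$, the base point $v$ is not in $S^\star$. Let $S$ be its cell. As $\tau\ge\alpha_k$, it suffices to show that $h$ falls by a fixed multiple of $\tau$.

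*Case 1: $S$ is not flat.* By (5), $\|\Delta/\tau\|\ge\mu-r-\theta\ge\mu/2$. By (9), $h$ falls by at least $\mu^2\tau/8$. This proves the theorem for regular points.

*Case 2: ReLU, and $S$ is flat.* We first fix the constants. If $q_l(w^\star)=1$, Theorem 5.4 shows that $-w^\star$ is not in the compact convex set $D^{(l)}=\sum_{i\ne l}D_i(w^\star)$. Choose $\mu$ from the outset to be at most every such $\operatorname{dist}(-w^\star,D^{(l)})$. By linear independence, there is $c_1>0$ with

$$\Big\|Ca_j\sum_{l\in Z}\pi_ly_lx_l\Big\|\ge c_1\sum_{l\in Z}\pi_l\qquad\text{for all }j,\ |Z|\le d,\ \pi\ge0.$$

Put $\mu_1=c_1/(8N_0)$. Take $N$ to be a multiple of $N_0$ with $N\ge N(\mu_1^2/4)$. Require also $r\le\mu_1$ and $rL\le\mu_1^2/4$.

Divide the window into subwindows of length $N_0$. Call a subwindow *full* if every $l\in A$ is triggered in it.

*Case 2a: at least half of the subwindows are not full.* Samples with $q_l(w^\star)<1$ are triggered in every epoch. So a subwindow that is not full misses some $l$ with $q_l(w^\star)=1$, and all its $g(k')$ lie in $D^{(l)}$. Its displacement divided by its duration therefore has norm at least $\mu-r\ge\mu/2$. These subwindows have total duration at least $\tau/3$. Summing (9) over all subwindows, $h$ falls by at least $(\mu^2/12-\mu^2/24)\tau$.

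*Case 2b: at least half of the subwindows are full.* Let $j$ be the neuron that Theorem 5.4 provides for $S$, and put $Z=\{i:\langle v_j,x_i\rangle=0\}$. Since $Z\ne[n]$, we have $|Z|\le d-1$.

Neuron $j$ is not dead at $w(k)$. Otherwise $w_j(k)=0$ by hypothesis. As $v$ lies in the closure of the cell of $w(k)$, this would give $Z=[n]$. By hypothesis, neuron $j$ is then alive at the start of every subwindow.

For $l\in A\setminus Z$, we have $\langle v_j,x_l\rangle<0$, so the same sign holds at all points of the window. Samples outside $A$ are never triggered. Thus only samples in $Z$ update neuron $j$, and

$$\Delta_j=-\sum_{k'}\alpha_{k'}w_j(k')+Ca_j\sum_{l\in Z}\pi_ly_lx_l,$$

where $\pi_l$ is the sum of the step sizes of the updates from sample $l$.

At the start of a full subwindow, the neuron is active on some $l\in A$. Until its next update it is only rescaled, so it stays active on $l$. It is therefore updated no later than when $l$ is triggered. Each step size in the window is at least $\tau/(2N)$, so

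$$\sum_l\pi_l\ge\frac N{2N_0}\cdot\frac\tau{2N}=\frac\tau{4N_0}.$$

Since $w_j^\star=0$, we have $\|w_j(k')\|\le r$. Hence $\|\Delta\|\ge(2\mu_1-r)\tau\ge\mu_1\tau$. By (9) for the whole window, $h$ falls by at least $\mu_1^2\tau/2$. ∎

## C Proofs in Section 6

### C.1 Useful Lemmas

**Lemma C.1.** *Given $\Lambda,\nu,R,N$, there are $\theta,K>0$ with the following property. Let the schedule be $\theta$-slow. Suppose that on an integer interval $I=[k_0,k_1]$, possibly infinite, numbers $h_k$ and $\delta_k\in[0,1]$ satisfy*

$$|h_k|\le\Lambda\delta_k,\qquad|h_{k+1}-h_k|\le\Lambda\alpha_k,\qquad|\delta_{k+1}-\delta_k|\le\Lambda\alpha_k.$$

*Suppose also that $h_{k+N}\le h_k-\nu\alpha_k$ whenever $\delta_k\ge R\alpha_k$ and $k,k+N\in I$. Then $\delta_k\le K\alpha_k$ whenever $t_{k_0}+K\le t_k\le t_{k_1}-K$.*

*Proof.* Put $\Gamma=2\Lambda(R+N)$ and $N'=N\lceil8\Gamma/\nu\rceil$. Choose $\theta$ so small that:

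- $N'\theta\le1$;
- step sizes at most $N'$ indices apart differ by a factor at most $2$;
- $|\alpha_{k+N}/\alpha_k-1|\le\nu/\Gamma$ for all $k$.

Take $K>\max\{2+4N\Lambda/\nu,\ 2R+2\Lambda N'\}$. We first show that $|h_k|<\Gamma\alpha_k$ whenever $t_k$ is at least $K-1$ from both ends of $I$.

Suppose $h_k\le-\Gamma\alpha_k$. Then $\delta_k\ge R\alpha_k$, so $h_{k+N}\le-(\Gamma+\nu)\alpha_k\le-\Gamma\alpha_{k+N}$. The argument repeats until the end of $I$. The windows used have total duration at least $K-2$, so $h$ falls by at least $\nu(K-2)/(2N)>2\Lambda$. This is impossible, since $|h|\le\Lambda$.

Suppose $h_k\ge\Gamma\alpha_k$. Then $h_{k-N}\ge(\Gamma-2N\Lambda)\alpha_k\ge\Lambda R\alpha_{k-N}$, so the descent hypothesis applies at $k-N$. It gives $h_{k-N}\ge h_k+\nu\alpha_{k-N}\ge\Gamma\alpha_{k-N}$. Repeating this backwards gives the same contradiction.

Now let $k$ be as in the statement, and suppose $\delta_k>K\alpha_k$. Then $\delta_{k'}\ge R\alpha_{k'}$ for $k\le k'\le k+N'$. Hence $h_k-h_{k+N'}\ge(N'/N)\,\nu\alpha_k/2\ge4\Gamma\alpha_k$. But the first part gives $|h_k|+|h_{k+N'}|<3\Gamma\alpha_k$. ∎

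**Lemma C.2.** *Given $r>0$ and $F_0$, there are $\theta,K>0$ such that every $\theta$-run with $F(w(0))\le F_0$ has at most $K$ disjoint intervals, called visits, with the following properties. During each visit, the run stays within $r$ of one critical point of value at most $F_0$. The steps outside the visits have total duration at most $K$. In particular, the last visit is infinite.*

*Proof.* Shrink $r\le1$ so that distinct critical points are more than $2r$ apart and no critical value lies in $(F_0,F_0+r]$.

Let $\chi(\rho)$ be the infimum, capped at $1$, of $\operatorname{dist}(-v,D(v))$ over the points $v\in\mathbb B(0,B+1)$ at distance at least $\rho/2$ from all critical points. It is nondecreasing, and it is positive by (4) and compactness. Put

$$\beta=\frac{\chi(r/4)^2\,r}{64L},\qquad\rho=\frac\beta{6L}\le\frac r8,\qquad N=N\big(\chi(\rho)^2/8\big).$$

Take $\theta$ small, with $LN\theta\le\rho$ in particular. Let $\rho'\in\{\rho,r/4\}$. By (5), a window that starts at distance at least $\rho'$ from all critical points has $\|\Delta/\tau\|\ge\chi(\rho')/2$. By Lemma B.3, it lowers $F$ by at least $\chi(\rho')^2\tau/8$.

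Inspect the run at multiples of $N$. A visit begins when the run is found within $\rho$ of a critical point $w^\star$. It ends when the run is first found farther than $r/2$ from $w^\star$. Throughout the visit, the run is within $r$ of $w^\star$.

Consider a visit that ends, and its last inspection within $\rho$ of $w^\star$. One window later, $F$ exceeds its value at the start of the visit by at most $3L\rho=\beta/2$. All later windows of the visit lower $F$. Those starting at distance at least $r/4$ carry the run from distance at most $3r/8$ to beyond $r/2$. They have total duration at least $r/(8L)$, so they lower $F$ by at least $\beta$. The whole visit thus lowers $F$ by at least $\beta/2$.

Windows outside the visits lower $F$ at rate at least $\chi(\rho)^2/8$. Since $F$ is bounded on $\mathbb B(0,B)$, both the number of visits and the duration outside them are bounded. Finally, every visit starts with $F\le F_0$. So $F(w^\star)\le F_0+L\rho\le F_0+r$, and hence $F(w^\star)\le F_0$. ∎

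**Lemma C.3.** *Suppose that all critical points of value at most $F_0$ are regular, and let $r_0>0$. There are $\theta_0,K>0$ such that, for $\theta\le\theta_0$, the tracking bound holds for every $\theta$-run with $F(w(0))\le F_0$ that satisfies the following condition: $\|\mathcal Pe(k)\|\le\theta e^{-k}$ whenever $w(k)$ is within $r_0$ of such a point, where $\mathcal P$ is the projection for that point.*

*Proof.* Choose $r\le r_0$ and $\theta_0$ small enough for Theorem 5.5 and the first paragraph of Section B.3 at each of these finitely many points. Apply Lemma C.2. The gaps between visits have bounded duration, so (3) is vacuous on them when $K$ is large. Consider a visit to $w^\star$ that starts at $k_0$.

*Across $S^\star$.* Since $h$ vanishes on $S^\star$, we have $|h(w)|\le L\delta(w)$ in $\mathbb B(w^\star,r)$. By Theorem 5.5, Lemma C.1 applies to $h(w(k))$ and $\delta(w(k))$ with $\Lambda=L^2$. So $\delta(w(k))\le K\alpha_k$ away from the ends of the visit.

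*Along $S^\star$.* Both $g(k)$ and $-w^\star$ lie in $D(w^\star)$, so (P3) gives $\mathcal P(g(k)+w^\star)=0$. Therefore

$$\mathcal P(w(k+1)-w^\star)=(1-\alpha_k)\,\mathcal P(w(k)-w^\star)-\alpha_k\mathcal Pe(k).\tag{10}$$

Unrolling this and using $r\le1/2$ and $\theta\le1/4$,

$$\|\mathcal P(w(k)-w^\star)\|\le e^{-(t_k-t_{k_0})}\Big(r+\theta^2\sum_{k'\ge0}e^{-k'+\theta(k'+1)}\Big)\le e^{-(t_k-t_{k_0})}.$$

Adding the two bounds gives (3). ∎

### C.2 Proof of Theorem 6.1

The condition $F_H(w(0))\le F_0$ bounds $\|w(0)\|$, so Lemma B.2 applies.

*Part 1 for $\kappa>0$.* Combine Theorem 5.4 with Lemma C.3.

*Part 1 for $\kappa=0$.* Apply Lemma C.2 as in the proof of Lemma C.3, and consider a visit to $w^\star$. Only samples in $A$ are triggered during it. A dead neuron thus receives no update, is multiplied by $1-\alpha_k$ in each epoch, and stays dead. So the visit splits into at most $m+1$ intervals on which the set $J$ of dead neurons is constant. Fix one of them, starting at $k_0$.

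Each $j\in J$ is also dead at $w^\star$, because $w^\star$ lies in the closure of the cell of $w(k_0)$. By criticality,

$$\|w_j^\star\|^2=\sum_{l\in A}\lambda_ly_la_j\,\sigma(\langle w_j^\star,x_l\rangle)=0.$$

Let $\tilde w(k)$ be $w(k)$ with the neurons in $J$ set to zero, and modify the intermediate points in the same way. This does not increase distances to $w^\star$, and it changes neither $q_l$ nor $\nabla q_l$ for $l\in A$. So on this interval, $\tilde w$ is itself a trajectory of Algorithm 1, and it meets the conditions of the ReLU case of Theorem 5.5.

As in Lemma C.3, we obtain $\delta(\tilde w(k))\le K\alpha_k$ away from the ends of the interval. Both $\mathcal P(\tilde w(k)-w^\star)$ and $w(k)-\tilde w(k)$ start with norm at most $r\le1/2$. Both are multiplied by $1-\alpha_k$ in each epoch, the former by (10). The triangle inequality gives (3).

*Part 2.* Let $T=2^s$ satisfy $\theta T/8\ge K\ge1$. Schedule (1) is $\theta$-slow, has $\alpha_T=\theta e^{-\theta T/4}$, and equals $\theta$ on $[5T/8,3T/4]$ and on $[5T/4,3T/2]$. Hence

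$$t_T-t_{T/2}\ge\theta T/8,\qquad t_{2T}-t_T\ge\theta T/4.$$

If no $k_i$ lies in $(T/2,2T)$, then (3) bounds the error at $T$ by

$$K\theta e^{-\theta T/4}+e^{-\theta T/8}\le2e^{-\theta T/8}.$$

Each $k_i$ excludes at most two checkpoints, and $O(\log(K/\theta))$ checkpoints have $\theta T/8<K$. All large checkpoints lie in the last interval, so they share one critical point.

*Part 3.* By (K1), $w^\star$ is a KKT point, and in particular it is nonzero. The maps $w\mapsto\hat w$ and $\gamma$ are Lipschitz near it. ∎

### C.3 Proof of Theorem 6.2

In each case, we check the hypotheses of Lemma C.3.

**(a)** Since $F_0<0=F_M(0)$, the relevant critical points are nonzero. They are regular by Theorem 5.4. By homogeneity, the normalized gradient equals

$$-\sum_i\pi_i\nabla q_i(w(k)),\qquad\pi_i\propto e^{-\beta_kq_i(w(k))},\quad\sum_i\pi_i=1.$$

Its norm is at most $G$, so the iterates are bounded. Let $A_k=\{i:q_i(w(k))\le\min_lq_l(w(k))+\alpha_k\}$. Define $g(k)$ by restricting $\pi$ to $A_k$ and renormalizing. For small $\theta$, the remainder satisfies

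$$\|e(k)\|\le2Gn\,e^{-\beta_k\alpha_k}=2Gn\,e^{-1/\theta}e^{-k}\le\theta e^{-k}.$$

Consider the points that weakly satisfy the activation signs of $w(k)$ and at which every $i\in A_k$ attains the minimum margin. They form a polyhedral cone, which contains $0$. The point $w(k)$ violates its defining inequalities by at most $\alpha_k$. There are finitely many such cones, so Hoffman's bound gives a point $v(k)$ of the cone within $O(\alpha_k)$ of $w(k)$. By construction, $g(k)\in D(v(k))$.

**(b)** Let $n_{ki}$ be the number of times sample $i$ is drawn in round $k$. By Hoeffding's inequality,

$$\Pr\big(|n\,n_{ki}/b_k-1|>\theta/G\big)\le2e^{-2b_k\theta^2/(Gn)^2}\le\frac{\zeta^2}{2n^2(k+2)^2}.$$

With probability at least $1-\zeta$, none of these events occurs. Assume this, and let $g_i$ be the average of the $n_{ki}$ gradients of the $i$-th hinge term computed in round $k$. The update has the form of a run with

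$$g(k)=\sum_ig_i,\qquad e(k)=\sum_i(n\,n_{ki}/b_k-1)\,g_i,\qquad\|e(k)\|\le\theta.$$

As in Lemma B.2, the iterates are bounded, and by convexity $g_i\in D_i(v(k))$ for a common point $v(k)$ within $O(\alpha_k)$ of $w(k)$.

Every relevant $w^\star$ is regular by Theorem 5.4. By (K1), it has $0\in D_i(w^\star)$ for all $i$. So (P3) for the $i$-th term gives $\mathcal PD_i(w^\star)=\{0\}$. Near $w^\star$ we have $g_i\in D_i(w^\star)$, and therefore $\mathcal Pe(k)=0$.

**(c)** Take a hyperplane arrangement on whose cells all $f_i$ are affine. The set $\partial f_i(w)$ is the convex hull of the gradients on the full-dimensional cells whose closures contain $w$. So $f=\sum_if_i-\langle b,\cdot\rangle$ and $D=\sum_i\partial f_i-b$ form a polyhedral system, whose objective differs from $F$ by a constant. The proof of Lemma B.2 applies, with $G\ge\|b\|+\sum_i\operatorname{Lip}(f_i)$.

For each cell $S$, fix $g_S\in\sum_i\partial f_i(S)$. If $w^\star\in\bar S$ and $-w^\star\in D(S)$, then (P3) shows that $w^\star$ is the orthogonal projection of $b-g_S$ onto the affine hull of $S$. This projection lies in $\bar S\setminus S$ only for a null set of $b$. Outside these finitely many null sets, all critical points are regular. ∎

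### C.4 Proof of Theorem 6.3

Write $w(k)/\prod_{k'<k}(1-\alpha_{k'})=(X_k,Y_k,Z_k)$. Epoch $k$ adds $\omega_k\sum_{i\in I_k}x_i$ to this vector, where $\omega_k>0$ and $I_k$ is the set of triggered samples. So $X_k,Z_k\ge0$. The set $I_k$ consists of the samples whose entry in

$$(X_k+Y_k,\quad X_k-2Y_k,\quad X_k+2Y_k+Z_k,\quad X_k-3Y_k+Z_k)$$

is below a common threshold. If $|Y_k|\ge Z_k$, the minimum is attained by one of the last two entries.

Put $\Psi_k=\max\{|Y_k|,Z_k\}+5Z_k$. We claim that $\Psi_{k+1}\ge\Psi_k$, and that $\omega_k\le\Psi_{k+1}$ whenever $I_k\neq\emptyset$. If $I_k$ is empty, nothing changes. Otherwise there are two cases.

- If $I_k$ meets $\{3,4\}$, then $Z$ grows by at least $\omega_k$, while $|Y|$ changes by at most $5\omega_k$. Both claims follow.
- If $I_k\subset\{1,2\}$, then $|Y_k|<Z_k=Z_{k+1}$, so $\Psi_k=6Z_k\le\Psi_{k+1}$. Also $Y$ changes by $\omega_k$, $-2\omega_k$ or $-\omega_k$, so $\omega_k\le|Y_{k+1}|+Z_k\le\Psi_{k+1}$.

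It follows that $X_k\le4k\Psi_k\le24k\max\{|Y_k|,Z_k\}$. All samples are triggered in the first epoch, so $w(k)\ne0$ for $k\ge1$. Hence

$$\|\hat w(k)-w^\star\|\ge\sqrt{\frac{Y_k^2+Z_k^2}{X_k^2+Y_k^2+Z_k^2}}\ge\frac1{\sqrt{1+576k^2}}\ge\frac1{25k}.\qquad∎$$
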